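# Tight Limits on Improving Joint Pruning and Bandwidth Allocation in Time-Triggered Federated Learning over Static Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** TT-Prune accelerates time-triggered federated learning by pruning local models and reserving bandwidth for their uploads. Reserved bandwidth is idle while its owner computes. We determine the largest speedup, over all networks with $M$ tiers, that any uplink schedule can obtain against the best reservation with the same mean pruning ratios. We apply the TT-Prune latency model to each user, and we assume static channels, fixed tier assignments, and a horizon that is a multiple of all tier periods. The speedup is always below 2. If the pruning ratios are constant in time, the learning iterates are unchanged, and the supremum of the speedup is $e/(e-1)$ for one tier, $1.633\ldots$ for two tiers, and $2-(4+o(1))/\ln M$ as $M\to\infty$. If the ratios may vary between uploads and uploads may be skipped, the supremum is $2-M^{-2/3+o(1)}$. Each value is established by a converse and a matching family of examples.

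## I. Introduction

In wireless federated learning (FL), users alternate between training on private data and uploading over a shared channel. Synchronous FL makes everyone wait for the slowest user. TT-Fed [1] instead aggregates at a fixed interval $\Delta T$ and lets the users of tier $m$ report in every $m$-th round. TT-Prune [2], [3] adds model pruning, which shortens both training and uploading. It chooses pruning ratios and bandwidth shares from KKT conditions, and reports about 40% less latency than unpruned TT-Fed in a two-tier experiment.

That optimization ranges only over *reservations*, in which a user holds its share while computing as well as while transmitting. Luo et al. [4] pointed out this waste in synchronous FL, found the optimal upload order within one round, and compared it with frequency sharing experimentally. With several tiers, uploads with different periods compete for the channel. Pruning also changes both the size of an upload and the time at which it becomes ready.

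The closest theory is that of periodic real-time tasks. Exact feasibility criteria are classical [5], [6], and speedup factors are known for approximate tests [7]–[9]. Those factors scale the shared resource alone and keep job sizes fixed. Aydin et al. [10] allow variable job sizes. They show that constant sizes are optimal for concave rewards when each deadline is the end of a period. We know of no bound, as a function of the number of tiers, on what TT-Prune loses to the best joint pruning and scheduling policy.

This paper gives such bounds under the assumptions of Section II. The contributions are as follows:

1. For constant pruning ratios, we find the largest speedup exactly for one and two tiers. With two tiers, rescheduling can remove up to about 38.8% of the latency left by the optimal reservation, and no more.
2. For constant ratios and $M$ tiers, we show that the largest speedup is $2-(4+o(1))/\ln M$.
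3. For time-varying ratios, we show that it is $2-M^{-2/3+o(1)}$. Thus varying the ratios helps even though the channel never changes, in contrast to the setting of [10].

The bound 2 and the one-tier constant are elementary and may be folklore. The main results are the two laws in $M$.

Section II describes the model, Section III states the results, Section IV gives numerical values, and Section V concludes. The appendices contain all proofs.

## II. System Model and Problem Formulation

### A. Multi-tier Framework

There are finitely many users. User $u$ belongs to a fixed tier $m_u\in\{1,\dots,M\}$, and tiers may be empty. Its *windows* are the intervals $[jm_u\Delta T,(j+1)m_u\Delta T]$. It receives the global model at the start of a window and must finish uploading by the end.

Training lasts $K$ rounds, where $K$ is any multiple of $\operatorname{lcm}(1,\dots,M)$. Every schedule can therefore be repeated indefinitely.

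### B. Latency With Model Pruning

Let $c_u\ge0$ be the time that user $u$ needs to train the full model. Let $q_u>0$ be the time needed to upload it over the entire band. Both are constant in time.

In window $j$ the user retains a fraction $x_{u,j}\in[0,1]$ of the model, where $0$ means that the window is skipped. Its pruning ratio, measured against the whole model, is $1-x_{u,j}$. We write $\bar x_u$ for the mean of $x_{u,j}$ over the windows.

As in [2], training takes time $c_ux_{u,j}$, uploading follows training, and the rate is proportional to the bandwidth share. Broadcast and aggregation are instantaneous.

*1) Reservation:* Constant shares $b_u$ support fractions $x_u$ if

$$x_u\left(c_u+\frac{q_u}{b_u}\right)\le m_u\Delta T,\qquad \sum_u b_u\le1. \tag{1}$$

TT-Prune imposes (1) on one representative user per tier. We impose it on every user, so the two formulations coincide when each tier has one user. The share required by (1) is convex in $x_u$. Hence solving (1) afresh in each round supports no additional mean fractions.

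*2) Schedule:* A schedule consists of fractions $x_{u,j}$ and measurable shares $b_u(t)\ge0$ with $\sum_ub_u(t)\le1$. In each window, $b_u$ vanishes during training and integrates to $q_ux_{u,j}$ over the remaining time. The schedule has *fixed ratios* if $x_{u,j}$ does not depend on $j$.

### C. Problem Formulation

Choose the time unit so that a given schedule has $\Delta T=1$. Its **gain** $\Gamma$ is the smallest $\Delta T$ at which a reservation supports the fractions $\bar x_u$.

With fixed ratios, the schedule and the reservation deliver the same updates in the same rounds. Then $\Gamma$ is exactly the ratio of their training times, for any loss function and pruning rule. With varying ratios the iterates may differ. The objective that TT-Prune optimizes still has the same value for both, because it is linear in the ratios.

We study

$$G_{\rm fix}(M)=\sup_{\text{fixed ratios}}\Gamma,\qquad G_{\rm var}(M)=\sup_{\text{all schedules}}\Gamma ,$$

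where both suprema also range over all networks with tiers in $\{1,\dots,M\}$.

## III. Gain Analysis and Optimal Schedules

### A. Gain Analysis

Discard the users with $\bar x_u=0$. Define the load and the slack of each remaining user by

$$y_u=\frac{q_u\bar x_u}{m_u},\qquad s_u=1-\frac{c_u\bar x_u}{m_u}. \tag{2}$$

Feasibility gives $0<y_u\le s_u\le1$ and $Y:=\sum_uy_u\le1$. Solving (1) for the shares shows that, for $a\ge0$,

$$\Gamma\le1+a\iff \beta(a):=\sum_u\frac{y_u}{a+s_u}\le1. \tag{3}$$

The function $\beta$ is continuous and strictly decreasing. Put

$$\sigma=\sum_uy_us_u,\qquad \epsilon=(1-Y)+\sigma\in(0,1]. \tag{4}$$

The *deficit* $\epsilon$ adds the idle fraction of the channel to the load-weighted idle fraction of the processors.

**Lemma 1:** Every schedule has $\Gamma\le2-\epsilon/2$. If $\epsilon<1/2$, then also $\Gamma\ge2-\epsilon/(1-\epsilon)$.

From now on we reverse time by $t\mapsto K-t$ and extend the schedule periodically. After relabelling the windows, each upload becomes a job of size $q_ux_{u,j}$. It is released at time $jm_u$ and is due within time $m_u-c_ux_{u,j}$.

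The next lemma turns a schedule into a reservation by averaging it over time.

**Lemma 2:** Let $a>0$. Let $\mu\ge0$ be nonincreasing on $[0,\infty)$, with $\int_0^\infty\mu\le1$ and

$$\sum_{j\ge0}\mu(d+jm)\ge\frac1{am+d}\qquad(m=1,\dots,M,\ \ 0<d\le m). \tag{5}$$

Then $G_{\rm fix}(M)\le1+a$.

### B. Fixed Pruning Ratios

**Theorem 1:** In the model of Section II, $G_{\rm fix}(1)=e/(e-1)$. Moreover, $G_{\rm fix}(2)=1.633\ldots$ is the unique solution $G>1$ of

$$\frac{2G(2G-1)}{(G-1)\left(\sqrt G+\sqrt{G-1}\right)^2}=e. \tag{6}$$

Both values are approached by unpruned schedules as the number of users grows.

**Theorem 2:** In the model of Section II, as $M\to\infty$,

$$G_{\rm fix}(M)=2-\frac{4+o(1)}{\ln M}.$$

An unpruned schedule with one user per tier achieves this asymptotic value.

The approach to 2 is slow because fixed ratios must remain feasible in the round where all windows end together.

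### C. Time-Varying Pruning Ratios

Varying ratios allow a schedule to prune more when many deadlines are close together.

**Theorem 3:** In the model of Section II, as $M\to\infty$,

$$G_{\rm var}(M)=2-M^{-2/3+o(1)}.$$

This asymptotic value is achieved with at most one user per tier, without interrupting any upload, and with load-weighted mean pruning ratio at most $M^{-2/3+o(1)}$.

The exponent balances two costs. If much of the load lies in the first $N$ tiers, waiting for those uploads causes a deficit of order $1/N$. If much of it lies in slower tiers, the offered work fluctuates by about $\sqrt N$ or more. Absorbing that fluctuation in windows of length at most $M$ costs about $\sqrt N/M$. The two costs agree at $N=M^{2/3}$.

By Theorems 2 and 3, a gain of $2-\eta$ requires $\exp((4+o(1))/\eta)$ tiers with fixed ratios. With varying ratios, $\eta^{-3/2+o(1)}$ tiers are necessary and sufficient.

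The same constants limit the improvement in pruning at a given latency.

**Corollary 1:** Fix $\Delta T$ and tier weights $\omega_m>0$. Suppose that the whole model is prunable and that the users of each tier share their ratios, as in [2]. Then no schedule exceeds the best reservation in $\sum_m\omega_m\bar x_m$ by more than the factor $G_{\rm var}(M)$. With fixed ratios the factor is at most $G_{\rm fix}(M)$. Each example in Theorems 1–3 with $\Gamma>1$ attains the factor $\Gamma$ for suitable weights.

## IV. Numerical Results

The table gives the supremum of the latency reduction $1-1/\Gamma$. All values in this section are evaluated from the formulas above.

| Setting | Largest gain | Largest latency reduction |
|---|---|---|
| One tier, fixed ratios | 1.582 | 36.8% |
| Two tiers, fixed ratios | 1.633 | 38.8% |
| $M\to\infty$, fixed ratios | $2-(4+o(1))/\ln M$ | $\frac12-(1+o(1))/\ln M$ |
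| $M\to\infty$, varying ratios | $2-M^{-2/3+o(1)}$ | $\frac12-M^{-2/3+o(1)}$ |

A network of the size simulated in [2], with twelve users in two tiers, can come close to the two-tier limit. Take:

- four tier-1 users with $q_u=0.1$ and $c_u=0.6,\,0.7,\,0.8,\,0.9$;
- eight tier-2 users with $q_u=0.15$ and $c_u=0,\,0.15,\,0.3,\,0.45,\,1,\,1.15,\,1.3,\,1.45$.

At $\Delta T=1$, each user can send its full model over the entire band as soon as it finishes training. Here $\beta(0.58)\approx1.0085$ and $\beta(0.59)\approx0.9978$, and $\Gamma\approx1.588$. The schedule saves 37.0% of the latency. Equivalently, a reservation with a common ratio at $\Delta T=1$ must prune 37.0% of each model.

Large gains require substantial computation times. Equation (3) gives $\Gamma\le1+\max_u(1-s_u)$. Hence, if training fills at most a fraction $\gamma$ of each window under the optimal reservation, then $1-1/\Gamma\le\gamma$. Little improvement is possible when communication dominates for every user.

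## V. Conclusion

For static channels and fixed tiers, we determined how far uplink scheduling can improve on the bandwidth reservation used by TT-Prune. The speedup is always below 2. The best possible speedup falls short of 2 by $(4+o(1))/\ln M$ with fixed pruning ratios and by $M^{-2/3+o(1)}$ with varying ratios. These results concern horizons that are multiples of all tier periods. They do not cover shorter horizons, fading, or uploads that overlap the user's own training.

## Appendix A: Proofs of Lemmas 1 and 2 and Corollary 1

*Lemma 1.* For $a,s\in(0,1]$ we have $a/(a+s)\le1-s/2$. Hence $a\beta(a)\le Y-\sigma/2\le1-\epsilon/2$. Taking $a=1-\epsilon/2$ in (3) gives the upper bound.

For the lower bound, put $a=1-\epsilon/(1-\epsilon)>0$. Since $1-\epsilon\le Y\le1$, we have $a\le Y-\sigma/Y$. Cauchy–Schwarz gives $\beta(a)\ge Y^2/(aY+\sigma)\ge1$, so $\Gamma\ge1+a$. ∎

*Lemma 2.* With fixed ratios, user $u$ receives service $m_uy_u$ in every interval $[jm_u,jm_u+m_us_u]$. By monotonicity of $\mu$ and (5),

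$$\int_0^\infty\mu(t)b_u(t)\,dt\ \ge\ m_uy_u\sum_{j\ge0}\mu(m_us_u+jm_u)\ \ge\ \frac{y_u}{a+s_u}.$$

Summing over $u$ gives $\beta(a)\le\int\mu\le1$. ∎

*Corollary 1.* Constraint (1) is unchanged when $x$ and $\Delta T$ are scaled together. So a reservation at $\Delta T=1$ supports $\bar x/G$ whenever $G\ge\max(1,\Gamma)$. This gives the upper bounds.

For tightness, the tierwise fractions supported at $\Delta T=1$ satisfy

$$B(x):=\sum_u\frac{q_ux_{m_u}}{m_u-c_ux_{m_u}}\le1,$$

with positive denominators. The function $B$ is convex and increasing, and $B(\bar x/\Gamma)=\beta(\Gamma-1)=1$. Take $\omega=\nabla B(\bar x/\Gamma)$ on the occupied tiers. Then $\bar x/\Gamma$ is an optimal reservation, and the ratio of the objectives is $\Gamma$. ∎

## Appendix B: Proof of Theorem 1

*1) Converse:* For $M=1$, let $\mu(t)=1/(a+t)$ on $[0,1]$ and $\mu(t)=0$ afterwards. Then (5) holds, and $\int\mu=V_1(a):=\ln(1+1/a)$. This equals 1 at $a=1/(e-1)$.

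For $M=2$, put

$$h(t)=\frac1{a+t}-\frac1{2a+t}-\frac1{2a+1+t},\qquad \mu(t)=\frac{\mathbf 1_{[0,2]}(t)}{2a+t}+\max\{h(t),0\}.$$

The sign of $h(t)$ is that of $a-2at-t^2$. Thus $h\ge0$ exactly on $[0,t^*]$, where $t^*=\sqrt{a^2+a}-a<1/2$. On that interval $h'<0$, because $A\ge B+C$ implies $A^2>B^2+C^2$ for positive $A,B,C$. So $\mu$ is nonincreasing.

We have $\mu(d)\ge1/(2a+d)$ for $d\le2$, and $\mu(d)+\mu(d+1)\ge1/(a+d)$ for $d\le1$. Hence (5) holds. The integral of $\mu$ is

$$V_2(a)=\int_0^1\max\left\{\frac1{a+t},\ \frac1{2a+t}+\frac1{2a+1+t}\right\}dt=\ln\frac{2(a+1)(2a+1)}{a\left(\sqrt a+\sqrt{a+1}\right)^2}.$$

This decreases strictly from $\infty$ to $0$, and $V_2(a)=1$ is (6) with $G=1+a$. Lemma 2 gives both upper bounds.

*2) Examples:* For $M=2$, partition $[0,t^*]$ into short intervals. For each interval $[d-\delta,d]$, create a tier-1 user with $q=\delta$ and $c=1-d$. Serve it on that interval and on the translate by 1. Partition $[t^*,1]\cup[1+t^*,2]$ in the same way. Give each interval $[d-\delta,d]$ to a tier-2 user with $q=\delta$ and $c=2-d$. For $M=1$, partition all of $[0,1]$ among tier-1 users.

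These schedules are feasible without pruning, and $\beta(a)$ is a Riemann sum for $V_M(a)$. Whenever $V_M(a)>1$, a sufficiently fine partition therefore gives $\Gamma>1+a$. ∎

## Appendix C: Proof of Theorem 2

*1) Converse:* Fix $\kappa\in(2,4)$, and write $\ell'=\ell+\ln(2\ell^2)$. Since $2\sqrt\kappa>\kappa$, there is a constant $\ell_*\ge20$ such that

$$\frac{2}{\ell'}\sqrt{\frac{\kappa}{1+5/\ell}}\ge\frac\kappa\ell\qquad\text{and}\qquad\frac{\ell^2}{\ell'^2}\ge\frac1\ell\qquad\text{for all }\ell\ge\ell_*. \tag{7}$$

Let $L(t)=\ell_*+\ln(2M/t)$ and $t_0=L(1)^{-2}$, and define $t_1$ by $L(t_1)=\kappa$. Put

$$\nu(t)=\frac{\kappa}{tL(t)^2}\qquad(t_0\le t\le t_1),$$

with $\nu=\nu(t_0)$ before $t_0$ and $\nu=0$ after $t_1$. This function is nonincreasing, because $L>2$ on $[t_0,t_1]$. For $t$ in that interval, $\int_t^\infty\nu=1-\kappa/L(t)$. Hence

$$I:=\int_0^\infty\nu=1-\frac\kappa{L(t_0)}+\frac\kappa{L(t_0)^2}=1-\frac{\kappa+o(1)}{\ln M},\qquad 0<I<1.$$

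Take $m\le M$ and $d=sm$ with $0<s\le1$. Set $\ell=L(2m)\in[\ell_*,L(1)]$. We claim that

$$m\nu(sm)+\frac s{1+s}\ge\frac\kappa\ell. \tag{8}$$

There are three cases.

- If $s\ge5/\ell$, then $s/(1+s)\ge5/(\ell+5)\ge4/\ell$.
- If $\ell^{-2}\le s<5/\ell$, then $sm\ge t_0$ and $L(sm)\le\ell'$, so $m\nu(sm)\ge\kappa/(s\ell'^2)$. Apply the arithmetic–geometric mean inequality and the first part of (7).
- If $s<\ell^{-2}$, then $m\nu(sm)\ge m\nu(m\ell^{-2})=\kappa\ell^2/\ell'^2$. Apply the second part of (7).

Monotonicity of $\nu$ and (8) give

$$m\sum_{j\ge0}\nu(d+jm)\ge m\nu(d)+\int_{2m}^\infty\nu=m\nu(d)+1-\frac\kappa\ell\ge\frac1{1+s}.$$

Since $I(m+d)\le Im+d$, the function $\mu=\nu/I$ satisfies the hypotheses of Lemma 2 with $a=I$. Therefore $G_{\rm fix}(M)\le2-(\kappa+o(1))/\ln M$. Now let $\kappa\uparrow4$.

*2) Example:* We use the following classical criterion [5], [6]. Finitely many jobs with release times and deadlines can be served preemptively at unit rate if and only if, for every interval, the jobs released and due within it have total size at most its length. We check it with a linear overestimate of the demand, as in [7].

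Let $H_m$ be the $m$-th harmonic number, with $H_0=0$. Put $\Lambda=3+H_M$ and

$$\ell_m=\Lambda-H_m,\qquad R_m=\frac{\ell_m^2}{\Lambda^2},\qquad y_m=R_{m-1}-R_m=\frac{\ell_{m-1}+\ell_m}{m\Lambda^2},\qquad s_m=\frac{2(\ell_m+1)}{\ell_m^2}.$$

Since $\ell_m\ge3$, we have $s_m<1$. Give tier $m$ one unpruned user with $q_m=my_m$ and $c_m=m(1-s_m)$. The relative deadlines $d_m=ms_m$ increase with $m$. The identity $\sum_{i=1}^m(H_m-H_{i-1})=m$ gives

$$\sum_{i=1}^mq_i\le\frac2{\Lambda^2}\sum_{i=1}^m\ell_{i-1}=\frac{2m(\ell_m+1)}{\Lambda^2}=d_mR_m.$$

An interval shorter than $d_1$ contains no job. Consider an interval of length $t\in[d_m,d_{m+1})$, where $d_{M+1}=\infty$. It contains jobs only from tiers $i\le m$, and at most $1+t/i$ from tier $i$. Their total size is at most $d_mR_m+t(1-R_m)\le t$. So a feasible schedule exists.

Finally, $y_ms_m\le(4+7/\ell_m)/(m\Lambda^2)$, and

$$\sum_m\frac1{m\ell_m}=\sum_m\frac{\ell_{m-1}-\ell_m}{\ell_m}=O(\ln\Lambda).$$

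Thus $\epsilon=R_M+\sum_my_ms_m\le4/\Lambda+O(\Lambda^{-2}\ln\Lambda)$. Lemma 1 completes the proof. ∎

## Appendix D: Proof of Theorem 3

Here $\mathbb E$ and $\|\cdot\|_p$ refer to a uniform time $t\in[0,K]$. Let $\psi(t)=\{t\}-1/2$, where $\{t\}$ is the fractional part. For tier loads $z_1,\dots,z_M\ge0$, define

$$f(t)=\sum_mmz_m\,\psi(t/m).$$

If tier $m$ releases work $mz_m$ at every multiple of $m$, then the work released in $(t,t+h]$ is

$$h\sum_mz_m+f(t)-f(t+h). \tag{9}$$

### 1) Fluctuations of the offered work

In the next lemma, the identity in (a) is Franel's [11]. The counting in (c) is Karatsuba's argument for sums of reciprocals [12]. We also use the standard bound $\tau(n)=n^{o(1)}$ for the number of divisors.

**Lemma 3:** The following hold uniformly in the loads.

(a) For $h\ge0$,

$$\|f\|_2^2=\frac1{12}\sum_{m,n}z_mz_n\gcd(m,n)^2,\qquad \|f(\cdot+h)-f\|_2^2\le h\sum_{m,n}z_mz_n\gcd(m,n).$$

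(b) $\|f\|_4\le M^{o(1)}\left(\sum_mm^2z_m^2\right)^{1/2}$.

(c) For each fixed even $p\ge2$, $\|f\|_p\le M^{o(1)}\max_mm^{3/2}z_m$.

*Proof.* The function $m\psi(t/m)$ has Fourier coefficient $-1/(2\pi i\xi)$ at each nonzero frequency $\xi\in m^{-1}\mathbb Z$, and zero elsewhere. The frequencies common to $m$ and $n$ are those of $g=\gcd(m,n)$. The inner product for the pair $m,n$ is therefore $\|g\psi(\cdot/g)\|_2^2=g^2/12$. For increments of length $h$ it is $g^2\{h/g\}(1-\{h/g\})\le gh$. This proves (a).

Put $v_m=mz_m$ and $E(t)=\sum_mv_me^{2\pi it/m}$. Truncate the series $\psi(t)=-\sum_{j\ge1}\sin(2\pi jt)/(\pi j)$ at $J=M^p$. By the Hausdorff–Young inequality, the remainder has $L^p$ norm $O_p(J^{-1/p})=O_p(1/M)$. Also $\|E(j\,\cdot)\|_p=\|E\|_p$ for each integer $j\ge1$, and $\sum_mv_m\le M\|E\|_2\le M\|E\|_p$. The triangle inequality gives

$$\|f\|_p=O_p(\ln 2M)\,\|E\|_p.$$

For (b), suppose that $1/m+1/n=A/B$ in lowest terms. Then $B\le M^2$ and $(Am-B)(An-B)=B^2$, with both factors positive. So each frequency of $E^2$ arises from at most $\tau(B^2)\le M^{o(1)}$ pairs. Parseval and Cauchy–Schwarz give $\|E\|_4^4\le M^{o(1)}(\sum_mv_m^2)^2$.

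For (c), $\|E\|_p^p$ is the sum of $v_{m_1}\cdots v_{m_p}$ over the solutions of

$$\sum_{i\le p/2}\frac1{m_i}=\sum_{i>p/2}\frac1{m_i}.$$

In a solution, no prime divides exactly one of the $m_i$. Hence $n=m_1\cdots m_p\le M^p$ has the form $A^2B^3$. Each $n$ comes from at most $\tau(n)^p\le M^{o(1)}$ tuples. With $V=\max_mm^{3/2}z_m$, each such tuple contributes at most $V^pn^{-1/2}$. The sum of $n^{-1/2}$ over these $n$ is at most $\zeta(3/2)(1+p\ln M)$. This proves (c). ∎

### 2) Converse

Take any schedule, and let $z_m=\sum_{u:m_u=m}y_u$. For each user,

$$\operatorname{avg}_j\,x_{u,j}\left(1-\frac{c_ux_{u,j}}{m_u}\right)\le\bar x_us_u,\qquad \operatorname{avg}_j|x_{u,j}-\bar x_u|\le2\bar x_us_u. \tag{10}$$

The first inequality follows from concavity. For the second, $c_ux_{u,j}\le m_u$ gives $x_{u,j}(1-s_u)\le\bar x_u$. So $(x_{u,j}-\bar x_u)^+\le x_{u,j}s_u$, and the mean absolute deviation is twice the mean positive deviation.

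*Waiting within a tier.* The total share of tier $m$ lies in $[0,1]$ and has mean $z_m$. Since $\{t/m\}$ is uniform on $[0,1)$, the product of this share with $\{t/m\}$ has mean at least $z_m^2/2$. By the deadlines and (10), that mean is at most $\sum_{u:m_u=m}y_us_u$. Hence

$$\sum_mz_m^2\le2\sigma\le2\epsilon. \tag{11}$$

*Absorbing fluctuations.* Let $Q(t)$ be the released but unserved work, and let $b=\sum_ub_u$. The deadlines and (10) give

$$\mathbb EQ\le\sum_um_uy_us_u\le M\sigma.$$

Since $b\le1$ and $\mathbb Eb=Y$, we also have $\mathbb E|b-Y|\le2(1-Y)$.

Fix $0\le h\le M$. The work actually released in $(t,t+h]$ equals

$$Q(t+h)-Q(t)+\int_t^{t+h}b.$$

By the second part of (10), it differs from (9) by at most $2h\sigma$ in $L^1$. Therefore

$$\|f(\cdot+h)-f\|_1\le2h\sigma+2M\sigma+2h(1-Y)\le4M\epsilon.$$

By translation, the bound $4M\epsilon$ holds for all $|h|\le M$.

Define

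$$F=f-\frac1{2M}\int_{-M}^Mf(\cdot+h)\,dh,\qquad Z^2=\sum_mm^2z_m^2.$$

Then $\|F\|_1\le4M\epsilon$. Every frequency of $f$ satisfies $|\xi|\ge1/M$. Passing from $f$ to $F$ multiplies the coefficient at $\xi$ by $1-\sin(2\pi M\xi)/(2\pi M\xi)\ge1/2$. Lemma 3 thus gives

$$\|F\|_2\ge Z/\sqrt{48},\qquad \|F\|_4\le2\|f\|_4\le M^{o(1)}Z.$$

Hölder's inequality $\|F\|_2^3\le\|F\|_1\|F\|_4^2$ now yields

$$Z\le M^{1+o(1)}\epsilon. \tag{12}$$

*Combining the bounds.* Split the tiers at $N=\lfloor M^{2/3}\rfloor$. Cauchy–Schwarz, (11) and (12) give

$$1-\epsilon\le\sum_mz_m\le\sqrt{2N\epsilon}+\frac Z{\sqrt N}\le\sqrt{2M^{2/3}\epsilon}+M^{2/3+o(1)}\epsilon.$$

Hence $\epsilon\ge M^{-2/3-o(1)}$, uniformly over networks and schedules. Lemma 1 gives the upper bound on $G_{\rm var}(M)$.

### 3) Example

*The network.* Let $M$ be large and $N=\lfloor M^{2/3}\rfloor$. Put one user in each tier $m\in(N,M]$, with

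$$z_m=\frac{1-1/N}{1-N/M}\cdot\frac N{m(m-1)},\qquad q_m=mz_m,\qquad c_m=m.$$

Set $z_m=0$ for $m\le N$. Then $\sum_mz_m=1-1/N$, $z_m\le4N/m^2$, and $q_m\le2$. The spare capacities $R_m=1-\sum_{i\le m}z_i$ satisfy

$$R_m\ge\frac1N\ \text{ for all }m,\qquad R_m\ge\frac Nm-\frac NM\ge\frac N{2m}\ \text{ for }N<m\le\frac M2. \tag{13}$$

*The schedule.* First run an auxiliary queue that ignores deadlines. Tier $m$ releases a job of size $q_m$ at each multiple of $m$ in $[0,K)$. Whenever the channel is free, it takes the oldest job of the smallest waiting tier and serves it without interruption. The work released in any interval $[t,K)$ is less than $K-t$. So the queue empties before $K$ and can be repeated periodically.

Let $r_{m,j}$ be the time from release to completion of job $j$ of tier $m$. Choose the pruning ratios

$$\rho_{m,j}=\min\{1,\ r_{m,j}/m\},\qquad x_{m,j}=1-\rho_{m,j}.$$

If $x_{m,j}>0$, the relative deadline of the pruned job is $m-c_mx_{m,j}=r_{m,j}$. The pruned job therefore fits into the service interval of the auxiliary job and meets its deadline. This defines a feasible schedule with $s_m=\bar\rho_m$ and $y_m=z_m(1-\bar\rho_m)$.

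Let $Q_m(t)$ be the unserved work of tiers at most $m$ in the auxiliary queue. A job of tier $m$ contributes $q_m(r_{m,j}-q_m/2)\ge q_mr_{m,j}/2$ to the time integral of $Q_m-Q_{m-1}$. Hence

$$z_m\bar\rho_m\le\frac2m\,\mathbb E(Q_m-Q_{m-1}).$$

Summing by parts, and using $Q_N=0$ and $Q_m\le Q_M$, we obtain

$$\epsilon=1-\sum_mz_m(1-\bar\rho_m)^2\le\frac1N+4\sum_{N<m\le M/2}\frac{\mathbb EQ_m}{m^2}+\frac{8\,\mathbb EQ_M}M. \tag{14}$$

*A pathwise backlog bound.* Let $f_m$ be the part of $f$ that comes from tiers at most $m$, and put $D_h(t)=f_m(t-h)-f_m(t)$. While $Q_m$ stays positive, the channel serves these tiers. The only exception is one slower job already in service, which takes time at most 2. Applying (9) from the start of this period gives

$$Q_m(t)\le2+\sup_{h\ge0}\bigl(D_h(t)-R_mh\bigr).$$

The function $f_m$ has slope $1-R_m$ and only downward jumps. So rounding $h$ up to an integer loses at most 1. Also $|D_h|\le\sum_iq_i\le2M$ and $R_m\ge1/M$. Thus

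$$Q_m(t)\le3+\max_{h\in\{0,1,\dots,2M^2\}}\bigl(D_h(t)-R_mh\bigr). \tag{15}$$

*Backlog of the faster tiers.* For each integer $d\ge1$,

$$\sum_{i:\,d\mid i}z_i\le\frac{4N}{d^2}\sum_{k>N/d}\frac1{k^2}\le\frac8d.$$

Since $\gcd(i,n)\le\sum_{d\mid i,\ d\mid n}d$, Lemma 3(a) gives $\mathbb ED_h^2\le64H_Mh$.

We now use the Rademacher–Menshov dyadic argument. An integer interval $[0,h]\subseteq[0,2^k]$ is a union of at most $k+1$ dyadic intervals. The dyadic subintervals of $[0,2^k]$ of length at least 1 have total length $(k+1)2^k$. Cauchy–Schwarz therefore gives

$$\mathbb E\max_{h\le2^k}D_h^2\le64H_M(k+1)^22^k.$$

For $2^{k-1}<h\le2^k$ we have

$$D_h-R_mh\le\frac{D_h^2}{4R_mh}\le\frac{D_h^2}{2^{k+1}R_m}.$$

Summing over the $O(\ln M)$ values of $k$ needed in (15) gives

$$\mathbb EQ_m=O\!\left(\frac{\ln^4M}{R_m}\right). \tag{16}$$

*Total backlog.* We have $m^{3/2}z_m\le4\sqrt N$. For any fixed even $p$, (15) and Lemma 3(c) give

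$$\mathbb EQ_M\le3+2(2M^2+1)^{1/p}\|f\|_p\le M^{2/p+o(1)}\sqrt N.$$

Since $p$ is arbitrary, $\mathbb EQ_M\le M^{o(1)}\sqrt N$.

Substituting this bound, (13) and (16) into (14) yields

$$\epsilon\le O\!\left(\frac{\ln^5M}N\right)+\frac{M^{o(1)}\sqrt N}M=M^{-2/3+o(1)}.$$

Lemma 1 gives the claimed gain. The load-weighted mean pruning ratio is $\sigma/Y\le\epsilon/(1-\epsilon)\le M^{-2/3+o(1)}$. ∎
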